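# Asymmetric Feedback and Private Communication at the Holevo Rate against an Active Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice sends a private message to Bob through a beam splitter of transmissivity $\eta$, using $N_S$ photons per mode on average, against noise of $n_{\rm th}$ photons per mode. She receives Bob's real-valued feedback exactly. So does Eve, except that the first symbol reaches her through a channel of finite capacity. Ding and Guha showed that the homodyne rate is achievable in this model with weak secrecy. We achieve the Holevo rate $g(\eta N_S+(1-\eta)n_{\rm th})-g((1-\eta)n_{\rm th})$, where $g$ is the thermal entropy, with arbitrarily small total leakage. The rate is unchanged if Eve injects adaptive, entangled noise limited only in its expected photon number. The error probability decays exponentially, and no faster decay is possible against such an Eve when $n_{\rm th}>0$. The rate is optimal for pure loss, for entanglement-breaking channels, and for all transmitters without quantum memory. It is within one bit of optimal otherwise. In the same three cases, with thermal noise, the optimal error probability is the reciprocal of an exponential tower, whose height we determine to first order.

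## I. Introduction

Private communication over a pure-loss bosonic channel with public feedback is limited to $-\log(1-\eta)$ bits per mode, however much power is available [1]. Ding and Guha [2] found that this limit disappears if Eve's copy of one feedback symbol is slightly noisy. By adapting the Schalkwijk–Kailath protocol [3], they achieved

$$P_H=\frac12\log\Big(1+\frac{N_S}{\sigma^2}\Big),\qquad \sigma^2=\frac1{4\eta}+\frac{1-\eta}{2\eta}\,n_{\rm th},$$

with vanishing leakage per mode for a uniform message. They extended this to i.i.d. non-Gaussian noise, noted that squeezing improves the rate, and asked whether secrecy holds in trace distance.

We strengthen their theorem in rate, secrecy and adversary at once. Let logarithms be base 2, and put $g(x)=(x+1)\log(x+1)-x\log x$ and $N_B=(1-\eta)n_{\rm th}$. Our rate is

$$P_\chi=\chi(N_S),\qquad \chi(x)\equiv g(\eta x+N_B)-g(N_B),$$

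the classical capacity of the thermal channel with no eavesdropper [4]. It exceeds $P_H$ for all $N_S>0$, as one sees by differentiating and using $\ln(1+1/x)>1/(x+\frac12)$. The ratio $P_\chi/P_H$ tends to 2 at high power and, for pure loss, to infinity at low power. Secrecy holds in trace distance for every message. Eve may choose the noise from everything she has learned, subject to the same kind of mean photon constraint as Alice. The price is that Bob needs a quantum memory and a collective measurement.

The classical precursor of [2] is [5]. Drawing a key from feedback is a known idea [6], and [2] remarks that its first round can carry an arbitrarily long key. Our main difficulty is the adversary. Nötzel and Seitz [7] treat semiclassical jamming of a beam splitter, and the recent preprint [8] reaches the thermal capacity against a quantum jammer. Those codes are assisted by shared randomness. For a jammer limited only in the mean, shared randomness is not enough, since she can occasionally swamp the whole transmission. Hughes and Narayan [9] identified this obstruction classically, and it persists here (Proposition 1). We overcome it by having Bob report photon counts, to which Alice adjusts her power. Our decoder is a quantum analogue of minimum-angle decoding of spherical codes [9], [10]. Rotated coherent states with a square-root decoder also appear in [11].

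## II. Main Result

Fix $0<\eta<1$, $N_S>0$ and $n_{\rm th}\ge0$. In round $i\in[0:n]$, Alice's mode $A_i$ and a noise mode $F_i$ are mixed into Bob's mode $B_i$ and Eve's mode $E_i$:

$$\hat b=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat f,\qquad \hat e=\sqrt{1-\eta}\,\hat a-\sqrt\eta\,\hat f .$$

Bob applies an instrument to $B_i$ and his memory $B'$, and returns a real number $Y_i$. Alice receives every $Y_i$ exactly. Eve receives $Y_i$ exactly for $i\ge1$, but in round 0 she sees only the output $W_0$ of a known channel $W$. As in [2], we assume

$$C(W,P)\equiv\sup_{\mathbb E[Y_0^2]\le P}I(Y_0;W_0)<\infty\quad\text{for finite }P.$$

Alice and Bob share nothing in advance, and Eve cannot alter the feedback. Alice's constraint is

$$\frac1{n+1}\sum_{i=0}^n\operatorname{tr}[\hat a^\dagger\hat a\,\rho_{A_i}]\le N_S. \tag{1}$$

In an *attack*, Eve prepares $F_i$ before round $i$ by an arbitrary quantum operation on everything she holds. Our protocols use coherent states, and we even tell her Alice's amplitude after each round. An attack is *admissible* if

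$$\frac1{n+1}\sum_{i=0}^n\operatorname{tr}[\hat f^\dagger\hat f\,\rho_{F_i}]\le n_{\rm th}. \tag{2}$$

The states in (1) and (2) are averaged over the message and all randomness. The channel of [2] is the admissible attack with independent thermal states of photon number $n_{\rm th}$, which we call *thermal noise*.

Let $\rho^m_{\mathcal E}$ be Eve's final state given message $m$. A protocol has *leakage at most $\delta$* if for every attack, admissible or not, there is a state $\omega_{\mathcal E}$ with

$$D(\rho^m_{\mathcal E}\,\|\,\omega_{\mathcal E})\le\delta\quad\text{for all }m.$$

This implies $I(M;\mathcal E)\le\delta$ for every message distribution. By Pinsker's inequality it also implies $\frac12\|\rho^m_{\mathcal E}-\omega_{\mathcal E}\|_1\le\sqrt\delta$. A protocol of rate $R$ has $\mathsf M=\lceil2^{nR}\rceil$ messages, and $p_e$ denotes its error probability.

**Theorem 1.** *Let $0<R<P_\chi$. There is $c>0$ such that, for all large $n$ and every $\delta>0$, some coherent-state protocol of rate $R$ has the following properties. Its leakage is at most $\delta$. For every message distribution and every admissible attack, it satisfies (1) and $p_e\le2^{-cn}$.*

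*Conversely, take thermal noise and uniform messages, and require no privacy. No rate above $P_\chi$ is achievable with vanishing error if any of the following holds:*

*(i) $n_{\rm th}=0$;*

*(ii) $n_{\rm th}\ge\eta/(1-\eta)$;*

*(iii) Alice has no quantum memory, that is, she prepares each mode in a state determined by her classical data.*

*In the remaining case, no rate above $P_\chi+N_B\log(1+1/N_B)<P_\chi+1$ is achievable.*

We need three lemmas, proved in Appendix A. The first determines the power control.

**Lemma 1.** *Let $\bar s,\bar v>0$ and $C_0=g(\bar s+\bar v)-g(\bar v)$. There are $\theta\in(0,1)$ and $s_0>0$ with $s_0+(1-\theta)\bar v=\theta\bar s$ such that, for all $z,v\ge0$,*

$$g\big(s_0+(1-\theta)z+v\big)\ge(1-\theta)g(z)+\theta\big(g(v)+C_0\big).$$

The other two concern a block of $\ell$ output modes with total photon number $\hat T$. For a unit vector $u\in\mathbb C^\ell$, let $\hat t_u$ be the photon number of the matched mode $\sum_i\bar u_i\hat b_i$, and let $\hat r_u=\hat T-\hat t_u$. These observables commute. The *score* of $u$ is

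$$\hat\Gamma_u=g(\hat T/\ell)-g(\hat r_u/\ell)\ge0 .$$

**Lemma 2.** *If $\ell\ge3$ and $u$ is uniform on the unit sphere, then $\mathbb E_u\,2^{(\ell-2)\hat\Gamma_u}\le e\ell^2 I$.*

**Lemma 3.** *Fix $s_0>0$ and $\epsilon\in(0,1)$. The following holds for all large $\ell$ and all $s\ge s_0$. Suppose Alice sends the coherent state $|\sqrt{\ell s/\eta}\,u\rangle$, with $u$ uniform and independent of Eve's initial state. Then under every attack, of any energy, the outcomes $T,r$ of $\hat T,\hat r_u$ satisfy*

$$\operatorname{Prob}\{T<(1-\epsilon)(\ell s+r)\}\le\epsilon .$$

*Proof of Theorem 1.* The converse is proved in Appendix B. For achievability, choose $0<\bar s<\eta N_S$, $\bar v>N_B$ and $R'$ with

$$R<R'<C_0\equiv g(\bar s+\bar v)-g(\bar v).$$

Take $\theta,s_0$ from Lemma 1 and put $\kappa=2(1-\theta)/\theta$. Choose $\epsilon>0$ so small that, with $\epsilon'=-\log(1-\epsilon)$,

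$$\epsilon'/\theta+\epsilon(2C_0+3\kappa)<C_0-R'. \tag{3}$$

Then fix $\ell\ge3$ so large that Lemma 3 applies and

$$(\ell-2)R'-\log(e\ell^2)>\ell R. \tag{4}$$

Divide rounds $1,\dots,n$ into $L=\lfloor n/\ell\rfloor$ blocks of length $\ell$. Alice sends vacuum in round 0 and in any leftover rounds.

**Codebook:** Bob discards $B_0$ and returns a uniform $Y_0\in[0,1)$. Let $\xi$ be its first $d$ binary digits and $K$ the infinite sequence of remaining digits. Since $K$ and $\xi$ are independent,

$$I(K;W_0)\le I(K;W_0|\xi)=I(Y_0;W_0)-I(\xi;W_0). \tag{5}$$

Dyadic intervals generate the Borel sets, so as $d\to\infty$ we have $I(\xi;W_0)\to I(Y_0;W_0)\le C(W,1)<\infty$. Choose $d$ with $I(K;W_0)\le\delta$. We may assume that $\delta$ is as small as we wish, depending on $n$. From $K$, Alice and Bob compute independent uniform unit vectors $u_{m,j}\in\mathbb C^\ell$ for $m\in[\mathsf M]$ and $j\in[L]$.

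In the *ideal experiment*, $K$ is replaced by a copy independent of $W_0$. Both experiments apply the same channel to $(K,W_0)$, so the probability of any event differs between them by at most $\sqrt\delta$.

**Encoding and Decoding:** Put $z_0=0$. In block $j$, Alice sends $|\sqrt{\ell s_j/\eta}\,u_{m,j}\rangle$. Bob measures the total photon number $T_j$ of the block projectively, stores the resulting state, and feeds back $T_j$. The power follows the rule

$$s_j=s_0+(1-\theta)z_{j-1},\qquad z_j=\tfrac12\big(z_{j-1}+T_j/\ell\big). \tag{6}$$

An *overflow* occurs if some $z_j$ exceeds $2^{\epsilon L}$. Alice then uses $s_j=0$ in all later blocks. Her amplitudes are therefore bounded by a number $A_n$ that does not depend on $\delta$.

Let $\Pi_m$ be the spectral projector of $\sum_j\hat\Gamma_{u_{m,j}}$ onto $[LR',\infty)$, where the $j$-th term acts on block $j$. Bob decodes with the square-root measurement of the $\Pi_m$, on the finite-dimensional space selected by his counts. He does not announce the result.

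**Energy Analysis:** We work in the real experiment. Let $\alpha_i$ be Alice's amplitude and $J_i$ the mean photon number of $F_i$. Let $H_i$ consist of $W_0$ and the amplitudes and counts preceding round $i$. Given the message, $K$ and $H_i$, the state of $F_i$ depends only on $H_i$. Write $\phi_i(H_i)$ for its mean amplitude, so that $\mathbb E|\phi_i|^2\le J_i$. The mean photon number of $B_i$ is

$$\eta\,\mathbb E|\alpha_i|^2+(1-\eta)J_i+2\sqrt{\eta(1-\eta)}\operatorname{Re}\mathbb E[\bar\alpha_i\phi_i].$$

To bound the last term, put $\mu_i(H_i)=\mathbb E[\alpha_i|H_i]$. The variable $\bar\alpha_i\mu_i(H_i)$ is bounded by $A_n^2$. It has mean zero in the ideal experiment, where the phase of $\alpha_i$ is uniform given $H_i$ and $|\alpha_i|$. Hence, in the real experiment,

$$\mathbb E|\mu_i|^2=\mathbb E[\bar\alpha_i\mu_i]\le2\sqrt\delta A_n^2,\qquad |\mathbb E[\bar\alpha_i\phi_i]|^2=|\mathbb E[\bar\mu_i\phi_i]|^2\le2\sqrt\delta A_n^2J_i .$$

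By (2), for small enough $\delta$ the cross terms sum to at most 1 under every admissible attack. For large $n$ we obtain

$$\sum_j\frac{\mathbb E T_j}{\ell}\le\sum_j\mathbb Es_j+\frac{(n+1)N_B+1}{\ell}\le\sum_j\mathbb Es_j+L\bar v. \tag{7}$$

Summing the recursion for $z_j$ gives $\sum_jz_{j-1}\le\sum_jT_j/\ell$. Therefore

$$\sum_j\mathbb Es_j\le Ls_0+(1-\theta)\Big(\sum_j\mathbb Es_j+L\bar v\Big).$$

Since $s_0+(1-\theta)\bar v=\theta\bar s$, this says $\sum_j\mathbb Es_j\le L\bar s$. Alice thus spends at most $n\bar s/\eta$ photons on average, which proves (1).

An overflow requires $T_j/\ell>2^{\epsilon L}$ for some $j$. By (7) and Markov's inequality, its probability is at most $L(\bar s+\bar v)2^{-\epsilon L}$.

**Error Analysis:** Fix $m$ and pass to the ideal experiment. The Hayashi–Nagaoka inequality [12] states that

$$I-(U+V)^{-1/2}U(U+V)^{-1/2}\le2(I-U)+4V\qquad(0\le U\le I,\ V\ge0).$$

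Let $\rho$ be Bob's stored state and $\Gamma_j$ the outcome of $\hat\Gamma_{u_{m,j}}$. The probability of an error without overflow is then at most

$$2\operatorname{Prob}\Big\{\text{no overflow},\ \sum_j\Gamma_j<LR'\Big\}+4\sum_{m'\ne m}\mathbb E\operatorname{tr}[\rho\,\Pi_{m'}]. \tag{8}$$

The vectors $u_{m',j}$ are independent of $\rho$ and of each other. Markov's inequality and Lemma 2 give

$$\mathbb E\operatorname{tr}[\rho\,\Pi_{m'}]\le2^{-(\ell-2)LR'}(e\ell^2)^L .$$

By (4), the second term of (8) is exponentially small.

For the first term, note that block $j$ is untouched once $T_j$ has been measured. We may therefore regard $\hat r_{u_{m,j}}$ as measured at the same time, with an unannounced outcome $r_j$. Call block $j$ *bad* if no overflow precedes it and $T_j<(1-\epsilon)(\ell s_j+r_j)$. Given the vectors and outcomes of earlier blocks, $s_j$ is fixed, and $u_{m,j}$ is uniform and independent of Eve's state. By Lemma 3, block $j$ is bad with conditional probability at most $\epsilon$. By the Azuma–Hoeffding inequality, there are at most $2\epsilon L$ bad blocks, except with probability $e^{-2\epsilon^2L}$.

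Suppose that this holds and that there is no overflow. Since $vg'(v)\le\log e$, we have $g(\lambda v)\ge g(v)+\log\lambda$ for $0<\lambda\le1$. In a block that is not bad, Lemma 1 therefore gives

$$g(T_j/\ell)\ge g(s_j+r_j/\ell)-\epsilon'\ge(1-\theta)g(z_{j-1})+\theta\big(g(r_j/\ell)+C_0\big)-\epsilon'.$$

Equivalently,

$$\theta\,\Gamma_j\ge\theta C_0-\epsilon'+(1-\theta)\big[g(z_{j-1})-g(T_j/\ell)\big].$$

Concavity and (6) give $g(T_j/\ell)\le2g(z_j)-g(z_{j-1})$, so

$$\Gamma_j\ge C_0-\epsilon'/\theta+\kappa\big[g(z_{j-1})-g(z_j)\big]. \tag{9}$$

In a bad block, (9) fails by at most $C_0+\kappa$, because $\Gamma_j\ge0$ and $z_j\ge z_{j-1}/2$. The brackets telescope, and $g(z_L)\le g(1)+\epsilon L=2+\epsilon L$. Hence

$$\sum_j\Gamma_j\ge L\big[C_0-\epsilon'/\theta-\epsilon(2C_0+3\kappa)\big]-2\kappa .$$

By (3), this is at least $LR'$ for large $n$. Returning to the real experiment,

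$$p_e\le L(\bar s+\bar v)2^{-\epsilon L}+2e^{-2\epsilon^2L}+4\cdot2^{nR-(\ell-2)LR'}(e\ell^2)^L+\sqrt\delta .$$

With $\delta\le4^{-n}$, this is at most $2^{-cn}$ for some $c>0$ and all large $n$.

**Privacy Analysis:** In the ideal experiment, the vectors that Alice uses are independent of $W_0$, and their law does not depend on $m$. The other vectors enter only Bob's final, unannounced measurement. Eve's final state is therefore a state $\omega_{\mathcal E}$ independent of $m$. Data processing gives

$$D(\rho^m_{\mathcal E}\|\omega_{\mathcal E})\le D(P_{KW_0}\|P_K\times P_{W_0})=I(K;W_0)\le\delta .$$

This step does not use (2). ∎

## III. Discussion

### A. Extensions

For thermal noise, the error can be made far smaller. Using the method of Gallager and Nakiboğlu [13], Ding and Guha obtained an exponential tower whose height is governed by $P_H$. The matching bound in [13] concerns the classical Gaussian channel induced by homodyne detection. A quantum receiver attains a higher tower and requires a new converse. Let $\ln^*x$ be the number of natural logarithms needed to bring $x$ down to 1 or less.

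**Theorem 2.** *Take thermal noise and uniform messages. For $0<R<P_\chi$, let $\nu\in(0,1)$ solve $\nu\chi(N_S/\nu)=R$. For any sequence $\delta_n>0$, there are coherent-state protocols of rate $R$ that satisfy (1), have leakage at most $\delta_n$, and attain*

$$\ln^*(1/p_e)\ge(1-\nu)n-o(n).$$

*In cases (i)–(iii) of Theorem 1, every protocol of rate $R$ satisfying (1), private or not, has*

$$\ln^*(1/p_e)\le(1-\nu)n+o(n).$$

The solution $\nu$ exists and is unique, because $\nu\chi(N_S/\nu)$ increases strictly from 0 to $P_\chi$ on $(0,1]$. The proof is in Appendix C.

### B. Non-Gaussian Channels

Theorem 1 covers the i.i.d. non-Gaussian noise of [2] whenever its mean photon number is at most $n_{\rm th}$. The same protocol handles noise that is heavy-tailed, entangled across rounds, or chosen adaptively. For this larger class, exponential decay is the best possible order, and the later feedback is necessary.

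**Proposition 1.** *Let $n_{\rm th}>0$ and $R>0$. There are $c',p>0$ such that the following holds for all large $n$. Take uniform messages and any protocol of rate $R$ that satisfies (1) under all admissible attacks. Then some admissible attack forces $p_e\ge2^{-c'n}$. If Alice uses no feedback after round 0, some admissible attack forces $p_e\ge p/3$.*

The proof is in Appendix B.

### C. Communication Model

Bob generates $Y_0$ locally so that an active Eve cannot influence it. For thermal noise, he could instead return his homodyne outcome on $B_0$, as in [2], and both parties could map it to a uniform variable. In that case $I(Y_0;W_0E_0)\le C(W,\sigma^2)+S(E_0)<\infty$, and (5) applies with $W_0E_0$ in place of $W_0$.

Like [2], we rely on Alice receiving a real number exactly and on (1) being a constraint in expectation. Our converses are not tight when Alice has a quantum memory and $0<n_{\rm th}<\eta/(1-\eta)$. There we determine the capacity only to within one bit, and we do not prove that the tower in Theorem 2 is the highest possible.

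## Appendix A. Analysis of a Single Block

*Proof of Lemma 1.* Let $G(v)=g^{-1}(g(v)+C_0)>v$. Then $G'(v)=g'(v)/g'(G(v))$ and

$$(\ln G')'(v)=g'(v)\big[h(G(v))-h(v)\big],\qquad h\equiv-g''/(g')^2 .$$

With $\beta=\frac12\ln(1+1/v)$, we have $h(v)=(\ln2)(\sinh\beta/\beta)^2$, which decreases in $v$. So $G$ is concave.

Put $\theta=1/G'(\bar v)\in(0,1)$ and $s_0=\theta\bar s-(1-\theta)\bar v$. Since $G(\bar v)=\bar s+\bar v$, the tangent to $G$ at $\bar v$ is $(s_0+v)/\theta$. It lies above $G$, so $s_0\ge\theta G(0)>0$ and

$$s_0+(1-\theta)z+v\ge(1-\theta)z+\theta G(v).$$

Now use the monotonicity and concavity of $g$. ∎

*Proof of Lemma 2.* Put $d=\ell-1$. The $T$-photon subspace is irreducible under $U(\ell)$. By Schur's lemma, the average on this subspace is the identity times the expectation in the maximally mixed state. In that state, for $0\le r_0\le T$,

$$\operatorname{Prob}\{r\le r_0\}=\binom{r_0+d}{d}\Big/\binom{T+d}{d}.$$

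Since $g'(v)=\log(1+1/v)$ is positive and decreasing,

$$-\log\operatorname{Prob}\{r\le r_0\}=\sum_{i=r_0+1}^Tg'(i/d)\ge\int_{r_0}^Tg'(v/d)\,dv-\int_0^1g'(v/d)\,dv .$$

The last integral equals $d\,g(1/d)\le\log(e\ell)$. Because $vg'(v)$ is increasing, the first is at least $d\,[g(T/\ell)-g(r_0/\ell)]$. The score decreases with $r$, so $\operatorname{Prob}\{\Gamma\ge x\}\le e\ell\,2^{-(\ell-1)x}$ for $x\ge0$. Integrating this tail gives

$$\mathbb E\,2^{(\ell-2)\Gamma}\le1+e\ell(\ell-2)\le e\ell^2. \qquad ∎$$

*Proof of Lemma 3.* Put $\beta_i=\sqrt{\ell s}\,u_i$ and

$$x=1-\frac{\ell^{1/4}}{\ell s},\qquad y=1-\frac1{\ell s},$$

so that $0<x<y<1$ for large $\ell$. We will bound $\mathbb E[x^ty^r]$, where $t=T-r$.

Let $e_z=\exp(\sum_iz_i\hat b_i^\dagger)|0\rangle$ for $z\in\mathbb C^\ell$. A bounded operator $X$ is positive exactly when its kernel $\langle e_w,Xe_z\rangle$ is positive semidefinite. The kernel of $x^{\hat t_u}y^{\hat r_u}$ is

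$$\exp\big(y\langle w,z\rangle-(y-x)\langle w,u\rangle\langle u,z\rangle\big).$$

Multiply it by $\exp\big((y-x)(\langle w,u\rangle-\sqrt{\ell s})(\langle u,z\rangle-\sqrt{\ell s})\big)$, which is 1 plus a positive semidefinite kernel. The product factorizes over the modes. The Schur product theorem therefore gives

$$x^{\hat t_u}y^{\hat r_u}\le O(\beta_1)\otimes\dots\otimes O(\beta_\ell), \tag{10}$$

where $O(\beta)$ has kernel $\exp\big(y\bar wz-(y-x)(\beta\bar w+\bar\beta z-|\beta|^2)\big)$. This operator is a positive multiple of a displaced thermal state.

The displacement operator acts by $\hat D(\beta)e_z=e^{-|\beta|^2/2-\bar\beta z}e_{z+\beta}$. Hence $\hat D(\beta)^\dagger O(\beta)\hat D(\beta)$ has kernel

$$\exp\big(y\bar wz-(1-x)(\beta\bar w+\bar\beta z+|\beta|^2)\big).$$

With $\gamma=(1-x)^2|\beta|^2$, its average over the phase of $\beta$ is

$$e^{-(1-x)|\beta|^2}e^{y\bar wz}\sum_{k\ge0}\frac{(\gamma\bar wz)^k}{(k!)^2}.$$

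This is the kernel of an operator diagonal in photon number. Replacing $(k!)^2$ by $k!$ shows that its $j$-th entry is at most $e^{-(1-x)|\beta|^2}(y+\gamma)^j$. Thus

$$\mathbb E_{\arg\beta}\big[\hat D(\beta)^\dagger O(\beta)\hat D(\beta)\big]\le e^{-(1-x)|\beta|^2}I\qquad\text{if }\gamma\le1-y. \tag{11}$$

For $\beta=\beta_i$, the condition in (11) reads $|u_i|^2\le\ell^{-1/2}$. It holds for all $i$ except with probability at most $\ell(1-\ell^{-1/2})^{\ell-1}$. Condition on moduli for which it holds. The phases are then independent and uniform.

Eve prepares $F_i$ before learning anything about the $i$-th phase. So the state of $B_1\dots B_i$ is obtained by displacing $B_i$ by $\beta_i$, starting from a state that depends only on the earlier phases. Apply (11) to the right side of (10) for $i=\ell,\ell-1,\dots,1$ in turn. This gives

$$\mathbb E[x^ty^r]\le e^{-(1-x)\ell s}=e^{-\ell^{1/4}}.$$

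The event in the lemma implies $t<(1-\epsilon)\ell s$ and $r<\ell s/\epsilon$. By Markov's inequality and $\ln x\ge-(1-x)/x$, its probability is at most

$$\exp\Big(-\ell^{1/4}\Big[1-\frac{1-\epsilon}{x}\Big]+\frac1{\epsilon y}\Big)+\ell(1-\ell^{-1/2})^{\ell-1}.$$

This tends to zero as $\ell\to\infty$, uniformly in $s\ge s_0$. ∎

## Appendix B. Converse Bounds

The next lemma assembles known arguments [14]–[16].

**Lemma 4.** *Let the $F_i$ be independent thermal states with photon numbers $N_i/(1-\eta)$, and let $\bar n_i$ be the mean photon number of $A_i$. Any estimate $\hat M$ that Bob forms after $k$ rounds satisfies*

$$I(M;\hat M)\le\sum_{i<k}g\Big(\frac{\eta\bar n_i}{1+N_i}\Big). \tag{12}$$

*If all $N_i\ge\eta$, or if Alice has no quantum memory, then also*

$$I(M;\hat M)\le\sum_{i<k}\big[g(\eta\bar n_i+N_i)-g(N_i)\big]. \tag{13}$$

*Proof.* The $i$-th channel is pure loss of transmissivity $\eta/(1+N_i)$ followed by an amplifier. For (12), assign the amplifier to Bob. Let him retain all purifying systems and the record $Z$ of his outcomes, so that each of his instruments has one Kraus operator per outcome. As in [14], consider $I(M;Z)+S(B'|Z)$, which starts at zero.

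An instrument with outcome $Y$ cannot increase this quantity. Given $Z$, the average fall in the entropy of $B'$ equals the mutual information between $Y$ and a purification of $B'$. This is at least $I(M;Y|Z)$, because $M$ can be obtained by measuring the purification. Receiving a mode increases the quantity by at most the entropy of that mode, which is at most the $i$-th term of (12).

For (13), include Bob's record in $B'$. Receiving $B_i$ increases $I(M;B')$ by $I(M;B_i|B')\le I(MB';B_i)$. Under either hypothesis, there is a classical variable $X$, containing $M$, given which $A_i$ and $B'$ are in a product state. If Alice has no quantum memory, $X$ is her classical data. If all $N_i\ge\eta$, each channel measures its input and prepares its output [17], and $X$ consists of $M$, the feedback and the outcomes inside the earlier channels. Hence $I(MB';B_i)\le I(X;B_i)$. Finally, $S(B_i)\le g(\eta\bar n_i+N_i)$, and every output state has entropy at least $g(N_i)$ by [4]. ∎

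*Converse of Theorem 1.* Combine Fano's inequality and concavity with (12) in case (i), and with (13) in cases (ii) and (iii). In general, (12) bounds the rate by $g(x)$, where $x=\eta N_S/(1+N_B)$. Write $g(v)=\log(1+v)+v\log(1+1/v)$, in which the second term is increasing. Since $1+\eta N_S+N_B=(1+N_B)(1+x)$,

$$g(x)\le g(\eta N_S+N_B)-\log(1+N_B)=P_\chi+N_B\log(1+1/N_B).$$

Outside case (ii) we have $N_B<\eta<1$, so the last term is less than 1. ∎

*Proof of Proposition 1.* Fix $\lambda\ge2$ with $g(2\eta N_S/(\lambda N_B))\le R/2$. For $0\le t\le n+1$, let attack $\mathcal J_t$ inject a thermal state of photon number $(n+1)n_{\rm th}\lambda^{i+1}$ in each round $i<t$, and vacuum afterwards. It uses at most $2(n+1)n_{\rm th}\lambda^t$ photons on average. Running it with probability $1/(2\lambda^t)$, and injecting vacuum otherwise, is therefore admissible. By (1), Alice's total mean photon number under $\mathcal J_t$ is at most $2\lambda^t(n+1)N_S$.

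Her state in round $t$ is the same under $\mathcal J_t$ and $\mathcal J_{n+1}$. So under $\mathcal J_{n+1}$, each term of (12) is at most $R/2$, and Fano's inequality gives error at least $1/3$ for large $n$. The admissible version of this attack forces $p_e\ge\lambda^{-n-1}/6$.

For the second claim, fix $p\in(0,1)$ with $g(2p\eta N_S/N_B)\le R/2$. Eve injects vacuum in round 0. With probability $p$ she then injects thermal states of photon number $n_{\rm th}/p$, and otherwise vacuum. Alice's inputs do not depend on this choice. In the noisy branch, (12) and concavity give $I(M;\hat M)\le nR/2+O(\log n)$, so the error there is at least $1/3$ for large $n$. ∎

## Appendix C. Error Analysis for Thermal Noise

Let $\mathsf F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$. The following lemma limits what one round can achieve, even if its input is entangled with Bob's memory.

**Lemma 5.** *There is $c_0>0$, depending only on $\eta$ and $n_{\rm th}$, with the following property. Let $\rho,\rho'$ be states of $AB'$ whose mean photon numbers on $A$ are at most $\bar n$, where $\bar n\ge1$. Let $f=\mathsf F(\rho_{B'},\rho'_{B'})>0$. After $A$ crosses the thermal channel, the two states of $BB'$ have fidelity $f'\ge\exp(-c_0\bar n/f^2)$.*

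*Proof.* The amplifier cannot decrease fidelity, so it suffices to treat pure loss of transmissivity $\tau=\eta/(1+N_B)<1$. Take purifications $\psi,\psi'$ and put $X=\operatorname{tr}_{B'}|\psi\rangle\langle\psi'|$. By Uhlmann's theorem,

$$f=\|X\|_1,\qquad f'=\|\mathcal L(X)\|_1,$$

where $\mathcal L$ is the complementary channel on $A$, namely pure loss of transmissivity $1-\tau$. (If $B'$ has a continuous classical part, read $X$ as the restriction of $\langle\psi'|\cdot|\psi\rangle$ to the commutant of Bob's algebra. The proof is the same.)

For $k\in L^1(\mathbb C)$, write $k*X=\int k(z)\hat D(z)X\hat D(z)^\dagger d^2z$, with the displacement acting on $A$. Following $\mathcal L$ by an amplifier of gain $1/(1-\tau)$ gives the map $X\mapsto\gamma*X$ for a fixed Gaussian density $\gamma$. Thus $\|\gamma*X\|_1\le f'$.

Fix a Schwartz function $k$ of integral 1 whose Fourier transform is supported in the unit disc. For $\Lambda\ge1$, put $k_\Lambda(z)=\Lambda^2k(\Lambda z)$. We have $\|(\hat D(z)-I)\psi\|\le|z|\sqrt{4\bar n+2}$, and likewise for $\psi'$. Hence, for a constant $c_1\ge1$,

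$$\|k_\Lambda*X-X\|_1\le c_1\sqrt{\bar n}/\Lambda .$$

Define $h_\Lambda$ by its Fourier transform $\tilde h_\Lambda=\tilde k_\Lambda/\tilde\gamma$, so that $k_\Lambda*X=h_\Lambda*(\gamma*X)$. The function $\tilde h_\Lambda$ is supported in the disc of radius $\Lambda$, and its derivatives of order at most two are bounded by $e^{O(\Lambda^2)}$. Cauchy–Schwarz with weight $1+|z|^2$ and Plancherel's theorem give $\|h_\Lambda\|_{L^1}\le e^{c_2\Lambda^2}$ for a constant $c_2$. Altogether,

$$f\le c_1\sqrt{\bar n}/\Lambda+e^{c_2\Lambda^2}f'.$$

Taking $\Lambda=2c_1\sqrt{\bar n}/f$ gives $f'\ge(f/2)\exp(-4c_1^2c_2\bar n/f^2)$. The lemma follows because $f/2\ge e^{-1/f^2}$. ∎

*Proof of Theorem 2.* **Achievability:** Fix $\nu'\in(\nu,1)$ and $N'<N_S/\nu'$ with $\nu'\chi(N')>R$. Split the key $K$ into a codebook and an independent pad $K'$, uniform modulo $\mathsf M$. In rounds $0,\dots,n_1$, where $n_1=\lceil\nu'n\rceil$, send $V=M+K'\bmod\mathsf M$ by the protocol of Theorem 1, with photon number $N'$ and rate $R/\nu'$. For large $n$, at least one photon of the budget remains, and Bob's estimate $\hat V$ is wrong with probability at most $2^{-cn}$ for some $c>0$.

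We now apply correction steps in the manner of [13]. Bob feeds back $\hat V$. Alice writes $V-\hat V\bmod\mathsf M$ as $d$ digits in base $q$, and sends each digit $a$ as the coherent state $|a\Delta\rangle$. Bob homodynes, rounds and updates $\hat V$.

Suppose the error probability before a step is at most $p$. Alice sends vacuum unless $\hat V\ne V$, so with $\Delta^2=1/(ndq^2p)$ the step costs at most $1/n$ photons on average. The rescaled homodyne noise is Gaussian with variance $\sigma^2$, so the new error probability is at most

$$p'=d\exp\Big(-\frac1{8\sigma^2ndq^2p}\Big).$$

In the first step, take $d=\lceil8R/c\rceil$ and $q=\lceil\mathsf M^{1/d}\rceil$. For large $n$, we have $q\le2^{cn/4}$ and hence $p'\le\exp(-2^{cn/3})$. In each of the remaining $n-n_1-d$ rounds, send a single digit in base $\mathsf M$. Since $p$ is now doubly exponentially small, $p'\le\exp(-2/\sqrt p)$. Each such round therefore at least exponentiates $p^{-1/2}$, and

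$$\ln^*(1/p_e)\ge(1-\nu')n-O(1).$$

All steps together cost at most one photon. Now let $\nu'$ decrease to $\nu$ sufficiently slowly.

In the ideal experiment, $V$ is uniform and independent of $W_0$ and the codebook, whatever the message. Bob removes the pad only at the end. The privacy analysis of Theorem 1 therefore applies.

**Converse:** Fix $0<\nu'<\nu$ and put $k=\lfloor\nu'n\rfloor$. By Lemma 4 and concavity, any estimate formed after $k$ rounds has

$$I(M;\hat M)\le k\chi\big((n+1)N_S/k\big)=n\nu'\chi(N_S/\nu')+o(n).$$

Since $\nu'\chi(N_S/\nu')<R$, Fano's inequality shows that for large $n$ every measurement of Bob's memory at that time errs with probability at least some $\epsilon_0>0$. The Barnum–Knill bound [18] states that equiprobable states $\rho_m$ can be distinguished with error at most $\mathsf M^{-1}\sum_{m\ne m'}\mathsf F(\rho_m,\rho_{m'})$. Hence two messages leave his memory in states of fidelity $f_k\ge\epsilon_0/\mathsf M$.

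Let $f_i$ be the fidelity for these two messages after $i$ rounds. By (1), the mean photon number in any round, given any message, is at most $\bar n=\mathsf M(n+1)N_S$. Alice's operations leave Bob's marginal state unchanged, and Bob's operations cannot decrease fidelity. Lemma 5 thus gives $f_{i+1}\ge\exp(-c_0\bar n/f_i^2)$.

Put $w_i=\max\{1/f_i,\,3c_0\bar n\}^3$. Then $w_k=2^{O(n)}$ and $w_{i+1}\le e^{w_i}$. At the end, the error probabilities of the two messages sum to at least $1-\sqrt{1-f_{n+1}^2}\ge f_{n+1}^2/2$. So $p_e\ge f_{n+1}^2/(2\mathsf M)$, and

$$\ln^*(1/p_e)\le n-k+O(\ln^*n).$$

Letting $\nu'$ increase to $\nu$ completes the proof. ∎
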